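# Worst-case thresholds for exact grouping with OSCAR and their dependence on the error distribution

Claude

*Autonomous unpublished manuscript*

**Summary.** The OSCAR is known to group two standardized predictors with correlation $\rho$ once its grouping parameter exceeds $2\|y\|\sqrt{2(1-\rho)}$. Noise alone makes $\|y\|$ of order $\sqrt n$. In this paper, $\|y\|$ is replaced by a signal term, no larger than the norm of the mean response, plus a noise term. A set of $m$ mutually correlated predictors gains a further factor $2/m$. The guarantee holds with a prescribed probability, for every standardized design and every amount of $L_1$ penalty. For a pair of predictors and i.i.d. normal errors, the smallest noise term valid for all designs is exactly a normal quantile, free of the dimensions. For i.i.d. mean-zero errors with positive variance and finite fourth moment, this smallest term is bounded in $n$ if and only if the error law is symmetric and satisfies a Poincaré inequality. It is $O(n^{1/4})$ for symmetric laws, of exactly that order if the support also has a gap, and of order $n^{1/2}$ for every asymmetric law. The best deterministic bound for equality of two magnitudes, in terms of $\|y\|$, $\rho$ and the number of predictors, is also found.

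**Key words:** Concentration of measure; Correlation; Exact grouping; Ordered weighted $L_1$ norm; Penalization; Supervised clustering.

## 1. Introduction

When several predictors carry nearly the same information, it is often desirable that they enter a regression together. The OSCAR of Bondell and Reich (2008) achieves this by adding a pairwise $L_\infty$ penalty, with parameter $\lambda_2$, to an $L_1$ penalty, with parameter $\lambda_1$. Their main theorem states that two standardized, suitably signed predictors with correlation $\rho$ receive equal coefficients whenever

$$\lambda_2>2\|y\|\sqrt{2(1-\rho)}, \tag{1}$$

provided that the two coefficients are nonzero and differ from the rest. The condition involves neither $\lambda_1$ nor the other predictors.

Figueiredo and Nowak (2014, 2016) removed the side conditions and extended (1) to ordered weighted $L_1$ penalties, also known as SLOPE (Bogdan et al., 2015). Theirs appears to be the strongest published guarantee that assumes nothing about the other predictors. Oswal and Nowak (2018) chain it along a graph of nearby predictors. Other results use more information: the fitted residual (Kremer et al., 2022), an orthogonal design (Skalski et al., 2022), or conditions on the full design and coefficient pattern (Bogdan et al., 2022).

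A drawback of (1) is that it charges one pair of predictors for the noise in all $n$ observations. With $n=100$ and normal errors of standard deviation $\sigma$, the noise has length about $10\sigma$. This paper shows that a charge of $1.96\sigma$ gives a 95% guarantee for every design, and that no smaller charge does. The charge for the signal is also reduced, and the whole threshold is scaled by $2/m$ for a group of size $m$. A converse then shows how the best charge for noise depends on the error distribution. For i.i.d. mean-zero errors with four moments, the order $\sqrt n$ can be improved precisely when the errors are symmetric.

Several tools are borrowed. Bellec and Tsybakov (2016) combine the projection form of the residual with Gaussian isoperimetry to study prediction error. Writing the pairwise maximum through sums and differences underlies the method of Sharma et al. (2013), and gains from cluster size are familiar in convex clustering (Panahi et al., 2017). The scale $n^{1/4}$ is known for Lipschitz functions of random signs, and Gozlan et al. (2015) derived the Poincaré inequality from dimension-free concentration. The main new steps are a reflection argument that centers the residual for all tuning parameters, and a construction that turns a failure of concentration into a failure of grouping.

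Section 2 gives the improved grouping theorem. Section 3 examines its sharpness, first for a random response and then for a fixed one. Limitations are discussed in Section 4, and the proofs are in the appendices.

## 2. The OSCAR with a random response

### 2.1 *Formulation*

Let $X$ be a fixed $n\times p$ design, $p\ge2$, that is standardized: its columns $x_j$ are centered and have unit length. For $\lambda_1\ge0$ and $\lambda_2>0$, an OSCAR solution $\hat\beta$ is any minimizer of

$$\|y-X\beta\|^2+2J(\beta),\qquad 2J(\beta)=\lambda_1\sum_j|\beta_j|+\lambda_2\sum_{j<k}\max(|\beta_j|,|\beta_k|). \tag{2}$$

Centering $y$ does not change the solutions. The function $J$ is a norm that gives weight $w_k=\{\lambda_1+\lambda_2(p-k)\}/2$ to the $k$th largest magnitude.

Write $r=y-X\hat\beta$ and $g=X^Tr$. Then $\hat\beta$ is a solution exactly when $g$ is a subgradient of $J$ at $\hat\beta$, that is,

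$$g^T\beta\le J(\beta)\ \text{ for all }\beta,\qquad g^T\hat\beta=J(\hat\beta). \tag{3}$$

Let $K=\{v: v^TX\beta\le J(\beta)\text{ for all }\beta\}$, a closed convex set with $K=-K$. By (3), $r\in K$ and $(y-r)^T(v-r)\le0$ for all $v\in K$. Hence $r=P_K(y)$, the Euclidean projection of $y$ onto $K$.

Now suppose that $y=\mu+\epsilon$, with $\mu$ fixed and $\epsilon$ random. The signal enters through

$$B=\inf_\beta\left\{\|\mu-X\beta\|+\sqrt{J(\beta)}\right\}.$$

Thus $B\le\|\mu\|$ always, and $B\le\sqrt{J(\beta^*)}$ if $\mu=X\beta^*$. The noise enters through

$$\alpha_n(s)=\sup_{h\in\mathcal H}\Pr\{|h(\epsilon)|\ge s\},\qquad s>0,$$

where $\mathcal H$ is the class of odd 1-Lipschitz functions from $\mathbb R^n$ to $\mathbb R$. Since $|h(z)|\le\|z\|$, one has $\alpha_n(s)\le\Pr(\|\epsilon\|\ge s)$.

### 2.2 *Exact grouping property*

A set $G$ of predictors is said to be *split* if some solution of (2) is not constant on $G$. Let $\bar\Phi$ denote the standard normal upper tail probability.

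**Theorem 1.** *Let $G$ be a fixed set of $m\ge2$ predictors whose pairwise correlations are all at least $\rho$, where $\rho<1$. Suppose that*

$$t\equiv\frac{m\lambda_2}{4\sqrt{2(1-\rho)}}>B.$$

*(a) For any distribution of $\epsilon$,* $\ \Pr(G\text{ is split})\le\binom m2\alpha_n(t-B)$.

*(b) If $\epsilon\sim N(0,\sigma^2I)$, then*

$$\Pr(G\text{ is split})\le\binom m2\left\{\bar\Phi\left(\frac{t-B}{\sigma}\right)+\bar\Phi\left(\frac{t+B}{\sigma}\right)\right\}. \tag{4}$$

*Equality holds if $p=m=2$, $\lambda_1=0$, $x_1^Tx_2=\rho>-1$, and $\mu$ is a multiple of $x_1-x_2$ with $\|\mu\|<t$.*

*(c) If the errors are independent and symmetric about zero, then*

$$\Pr(G\text{ is split})\le 32\binom m2\frac{\sum_kE\epsilon_k^4}{(t-B)^4}.$$

Appendix A contains the proof, which compares the residuals for $\mu+\epsilon$ and $\mu-\epsilon$.

Taking $\mu=y$ and $\epsilon=0$ in (a) shows that $G$ is grouped whenever $\lambda_2>(4/m)B\sqrt{2(1-\rho)}$, where $B\le\|y\|$. The case $m=2$ therefore contains (1), without side conditions. For normal errors, (4) shows that $G$ is grouped with probability at least $1-\delta$ if

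$$\lambda_2\ge\frac4m\sqrt{2(1-\rho)}\left\{B+\sigma\sqrt{2\log(m^2/\delta)}\right\}. \tag{5}$$

The noise term here depends on neither $n$ nor $p$.

*Remark:* Negative correlations are handled by changing the signs of predictors beforehand. The upper bounds also hold, with the same proof, for any ordered weights with $w_p\ge0$ and $w_k-w_{k+1}\ge\lambda_2/2$. The squared-error theorem of Figueiredo and Nowak is thus a special case as well.

*Remark:* The order $\sqrt{\log m}/m$ in (5) is needed. Take $p=m<n$, $\mu=0$, $\lambda_1=0$, and all correlations equal to $\rho\ge0$. If $\hat\beta$ is constant, then $(x_i-x_j)^T\epsilon=g_i-g_j\le2w_1<m\lambda_2$ for all $i,j$. The range of the $x_i^T\epsilon$ is distributed as $\sigma\sqrt{1-\rho}$ times the range of $m$ independent standard normals, and the latter range is asymptotic to $2\sqrt{2\log m}$. For fixed $\delta$, (5) is therefore within a factor $4+o(1)$ of necessary as $m\to\infty$.

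## 3. Sharpness

### 3.1 *The noise term*

In this subsection the errors are i.i.d. from a fixed law with mean zero, variance $\sigma^2>0$ and $\omega=E\epsilon_1^4/\sigma^2<\infty$. Consider the pair $\{1,2\}$, with $\rho=x_1^Tx_2<1$, and the rule

$$\lambda_2\ge2(B+s)\sqrt{2(1-\rho)}. \tag{6}$$

Let $\pi_n(s)$ be the supremum of the probability that the pair is split, over all $p$, standardized designs, means and tuning parameters satisfying (6). The next theorem shows that $\alpha_n$ determines $\pi_n$, up to a factor of two in the argument and terms free of $n$.

**Theorem 2.** *For $n\ge5$ and all $s,\eta>0$,*

$$\alpha_n(2s+4\eta)-14\omega/\eta^2\le\pi_n(s)\le\alpha_n(s).$$

*The lower bound persists if the supremum is restricted to $\lambda_1>0$ and $\mu=X\beta^*$, with $\beta_1^*=\beta_2^*>0$ and all other true coefficients zero.*

The construction is given in Appendix B. In it, two predictors with identical true effects are separated because irrelevant predictors are also in the model.

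For $0<\delta<1$, the smallest valid noise term is

$$T_n=\inf\{s>0:\pi_n(s)\le\delta\}.$$

The error law satisfies a *Poincaré inequality* if, for some finite $C_P$, $\operatorname{Var}\phi(\epsilon_1)\le C_PE\phi'(\epsilon_1)^2$ for every $\phi$ with a bounded Lipschitz derivative. The normal, Laplace, logistic and uniform laws are examples.

**Theorem 3.** *Fix $\delta\in(0,1)$ and an error law as above.*

*(a) If the law is normal, then $T_n=\sigma\bar\Phi^{-1}(\delta/2)$ for every $n\ge3$.*

*(b) If the law is symmetric and satisfies a Poincaré inequality, then $T_n$ is bounded. In every other case $T_n\to\infty$.*

*(c) If the law is symmetric, then $T_n=O(n^{1/4})$. If in addition its support is not an interval, then $T_n$ has exact order $n^{1/4}$.*

*(d) If the law is not symmetric, then $T_n$ has exact order $n^{1/2}$.*

This is proved in Appendix C. Light tails alone do not give a bounded threshold. For example, rounding normal errors to the nearest integer changes $T_n$ from a constant to order $n^{1/4}$, while any fixed amount of skewness restores the order in (1).

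### 3.2 *A fixed response*

It remains to ask how far (1) can be improved with no model for the response. Define

$$\tau_p(\rho)=\min\left\{\sqrt{1-\rho^2},\ \frac{2\left(p-2+\sqrt{1-\rho^2}\right)}{p(p-1)}\right\}.$$

**Theorem 4.** *Let $\rho=x_i^Tx_j\in(-1,1)$. If $\lambda_2\ge2\|y\|\tau_p(\rho)$, then $|\hat\beta_i|=|\hat\beta_j|$ for every $\lambda_1\ge0$ and every solution.*

*Conversely, let $n\ge4$, $p\ge2$, $|\rho|<1$ and $0<\lambda_2<2Y\tau_p(\rho)$. For every sufficiently small $\lambda_1\ge0$, there are a standardized design with $x_i^Tx_j=\rho$ and a centered response with $\|y\|=Y$ that admit a solution with $\hat\beta_i>0=\hat\beta_j$.*

The proof is in Appendix D. The constant $\tau_p(\rho)$ is strictly below $\sqrt{2(1-|\rho|)}$, and it is of order $1/p$ for fixed $\rho$. In the soil data of Bondell and Reich, $p=15$, and calcium and cation exchange capacity have correlation 0.94. The constant for this pair falls from 0.346 to 0.127.

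*Remark:* Since $J(\beta)\ge\lambda_2(p-1)\|\beta\|_1/4$, the estimate vanishes once $\lambda_2\ge4\|y\|/(p-1)$. Hence (1) is compatible with a nonzero estimate only if $1-\rho<2/(p-1)^2$. For fixed $\rho$ and large $p$, even the optimal threshold of Theorem 4 is close to this vanishing level. The group size in Theorem 1 avoids the difficulty. At equality in (5), with $\|\mu\|$ in place of $B$, the weight $w_1$ has a bound that depends on the dimensions only through $p/m$ and $\log m$. The estimate is nonzero as soon as some $|x_k^Ty|$ exceeds $w_1$.

## 4. Discussion

This paper has sharpened the grouping guarantee of the OSCAR without adding any condition on the other predictors. For i.i.d. normal errors, the worst case for a pair already occurs when there are no other predictors. For many other error laws, irrelevant predictors can raise the threshold by a power of $n$.

Two limitations should be noted. First, only the noise term is free of $n$ under normality. The signal term $B$ usually grows with $n$, and the equality case in Theorem 1 shows that it cannot be dropped.

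Second, the lower bounds in Section 3.1 are worst-case statements. The construction behind them uses a light penalty and possibly very many nearly collinear predictors. If instead the penalty is heavy enough that $\epsilon\in K$, and $\mu=X\beta^*$, the usual slow-rate argument gives $\|r-\epsilon\|^2\le2J(\beta^*)$, and symmetry plays no role. The transition between these regimes is left open, as is the factor of two in Theorem 2.

## Appendix A

*Proof of Theorem 1.*

**Step 1: a split forces a large score difference.** Suppose that $\hat\beta$ is not constant on $G$. Since $2\max(|a|,|b|)=|a+b|+|a-b|$,

$$J(\beta)=J_1(\beta)+\frac{\lambda_2}{4}\sum_{k<l,\ k,l\in G}|\beta_k-\beta_l|,$$

where $J_1$ is convex and invariant under permutations within $G$. By the sum rule for subgradients, $g=g'+g''$, where $g'\in\partial J_1(\hat\beta)$ and, for $k\in G$,

$$g''_k=\frac{\lambda_2}{4}\sum_{l\in G\setminus\{k\}}a_{kl},\qquad a_{kl}=-a_{lk},\qquad a_{kl}=1\text{ if }\hat\beta_k>\hat\beta_l.$$

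Let $G_1$ be the part of $G$ on which $\hat\beta$ is largest, and let $G_2=G\setminus G_1$. For $i\in G_1$ and $j\in G_2$, interchanging $\hat\beta_i$ and $\hat\beta_j$ leaves $J_1$ unchanged, so the subgradient inequality gives $g'_i\ge g'_j$. The averages of $g''$ over $G_1$ and $G_2$ are $\lambda_2|G_2|/4$ and $-\lambda_2|G_1|/4$.

Hence $g_i-g_j\ge m\lambda_2/4$ for some $i,j\in G$, and necessarily $x_i\ne x_j$. As $\|x_i-x_j\|\le\sqrt{2(1-\rho)}$,

$$|u^TP_K(y)|\ge t\quad\text{for one of at most }\tbinom m2\text{ fixed unit vectors }u=\frac{x_i-x_j}{\|x_i-x_j\|}. \tag{7}$$

**Step 2: reflection.** Write $P_K(\mu+z)=a(z)+b(z)$, where

$$a(z)=\frac{P_K(z+\mu)+P_K(z-\mu)}2,\qquad b(z)=\frac{P_K(z+\mu)-P_K(z-\mu)}2.$$

The map $P_K$ is odd and 1-Lipschitz, and hence so is $a$. Symmetry and convexity of $K$ give $b(z)\in K$. A projection onto a closed convex set satisfies $\|P_Kv-P_Kv'\|^2\le(P_Kv-P_Kv')^T(v-v')$. Therefore, for every $z$ and $\beta$,

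$$\|b(z)\|^2\le b(z)^T\mu\le\|b(z)\|\,\|\mu-X\beta\|+J(\beta).$$

Solving this quadratic inequality and taking the infimum over $\beta$ yields $\|b(z)\|\le B$. Thus, for each unit vector $u$, the function $h=u^Ta$ belongs to $\mathcal H$ and

$$|u^TP_K(\mu+z)-h(z)|\le B\quad\text{for all }z. \tag{8}$$

Part (a) follows from (7), (8) and a union bound.

**Step 3: normal errors.** Let $H=u^TP_K(\mu+\epsilon)$, a 1-Lipschitz function of $\epsilon$. Since $h(\epsilon)$ is symmetric, (8) gives $\Pr(H\le B)\ge1/2$ and $\Pr(H\ge-B)\ge1/2$. So $H$ has a median $M\in[-B,B]$.

For a 1-Lipschitz function of $N(0,\sigma^2I)$ with median $M$, Gaussian isoperimetry (Borell, 1975) bounds each of $\Pr(H\ge M+s)$ and $\Pr(H\le M-s)$ by $\bar\Phi(s/\sigma)$, for $s>0$. Hence

$$\Pr(|H|\ge t)\le\bar\Phi\{(t-M)/\sigma\}+\bar\Phi\{(t+M)/\sigma\}.$$

The right side increases with $|M|$, so (7) gives (4).

In the equality case, put $d=\sqrt{2(1-\rho)}$ and $u=(x_1-x_2)/d$. Since $x_1+x_2$ is orthogonal to $u$, the criterion separates in $\beta_1+\beta_2$ and $\xi=d(\beta_1-\beta_2)/2$. The part involving $\xi$ is $(u^Ty-\xi)^2+2t|\xi|$, so the pair is split exactly when $|u^Ty|>t$. The probability of this is the right side of (4) with $\|\mu\|$ in place of $B$. As $B\le\|\mu\|$, equality must hold in (4).

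**Step 4: symmetric errors.** The fourth moments may be assumed finite. Fix $h\in\mathcal H$. The closed set $A=\{h\le0\}$ contains $0$ and has probability at least $1/2$. Define

$$D(z,z')=2\sum_k(z_k^2+z_k'^2)\,1\{z_k\ne z_k'\},\qquad F(z)=\inf_{z'\in A}D(z,z').$$

Each summand of $D$ satisfies the triangle inequality, and $D(z,z')\ge\|z-z'\|^2$. The function $F$ is lower semicontinuous, and

$$\max\{h(z),0\}^2\le F(z)\le2\|z\|^2,\qquad |F(z)-F(z')|\le D(z,z').$$

Let $\epsilon^{(k)}$ be $\epsilon$ with its $k$th entry replaced by an independent copy $\epsilon_k'$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) is the first step in

$$\operatorname{Var}F(\epsilon)\le\frac12\sum_kE\{F(\epsilon)-F(\epsilon^{(k)})\}^2\le2\sum_kE(\epsilon_k^2+\epsilon_k'^2)^2\le8\sum_kE\epsilon_k^4.$$

Since $F$ vanishes on $A$, the Cauchy–Schwarz inequality gives $(EF)^2\le EF^2/2$, so $EF^2\le2\operatorname{Var}F$. By symmetry, $Eh(\epsilon)^4\le2EF^2\le32\sum_kE\epsilon_k^4$. Thus

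$$\alpha_n(s)\le32s^{-4}\sum_kE\epsilon_k^4, \tag{9}$$

and (c) follows from (a). ∎

## Appendix B

*Proof of Theorem 2.*

The upper bound is Theorem 1(a). For the lower bound, fix $h\in\mathcal H$ and $\zeta>0$, and put $t=s+\eta/4$. Choose centered orthonormal vectors $f,e,u$, and let

$$V=\{\mathbf 1,f\}^\perp,\qquad V_1=\{\mathbf 1,f,e\}^\perp,\qquad V_0=\{\mathbf 1,f,e,u\}^\perp.$$

Let $S$ be the sphere of radius $R=\sigma\sqrt n$ in $V_0$, and let $\epsilon^\perp$ be the component of $\epsilon$ orthogonal to $V_0$. Then

$$\operatorname{dist}(\epsilon,S)^2\le3\|\epsilon^\perp\|^2+2(\|\epsilon\|-R)^2.$$

Here $E\|\epsilon^\perp\|^2=4\sigma^2\le4\omega$ and $E(\|\epsilon\|-R)^2\le E(\|\epsilon\|^2-R^2)^2/R^2\le\omega$. By Markov's inequality, the event

$$\mathcal E=\{|h(\epsilon)|\ge2s+4\eta,\ \operatorname{dist}(\epsilon,S)\le\eta\}$$

has probability at least $\Pr\{|h(\epsilon)|\ge2s+4\eta\}-14\omega/\eta^2$. It suffices to show that $\pi_n(s)\ge\Pr(\mathcal E)-2\zeta$ when $\Pr(\mathcal E)>0$.

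**Step 1: a projection that detects $h$.** Put $\ell=2s+3\eta$ and $A=\{a\in S:h(a)\ge\ell\}$. On $\mathcal E$, the vector $\epsilon$ is within $\eta$ of $A\cup(-A)$. Let

$$C=\operatorname{conv}\{\pm(a+\ell u)/2:a\in A\},$$

a compact symmetric subset of $V_1$. For $a,a'\in A$, one has $\|a+a'\|\ge h(a)-h(-a')\ge2\ell$. Since $\|a\|=\|a'\|$,

$$(a-\ell u)^T\{(a'+\ell u)-(a+\ell u)\}=-\tfrac12\|a-a'\|^2\le0,$$

$$(a-\ell u)^T\{-(a'+\ell u)-(a+\ell u)\}=-\tfrac12\|a+a'\|^2+2\ell^2\le0.$$

These are the conditions for $P_C(a)=(a+\ell u)/2$. As $P_C$ is odd and 1-Lipschitz,

$$|u^TP_C(\epsilon)|\ge\ell/2-\eta>t\quad\text{on }\mathcal E. \tag{10}$$

**Step 2: approximation by a LASSO residual.** The following fact is used twice. Suppose that closed convex sets $Q_l$ contain a nonempty closed convex set $Q$, and that every cluster point of any sequence $v_l\in Q_l$ lies in $Q$. Then $P_{Q_l}(z)\to P_Q(z)$ for all $z$. Indeed, $\|z-P_{Q_l}(z)\|\le\|z-P_Q(z)\|$, so the sequence is bounded and its only cluster point is $P_Q(z)$.

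Using a dense sequence $c_k$ in the polar of $C$ within $V_1$, write $C=\{v\in V_1:|c_k^Tv|\le1\text{ for all }k\}$. Let $C_q$ retain the first $q$ constraints. Then $P_{C_q}\to P_C$ pointwise.

For small $\kappa>0$, let $Z$ have the $2q$ standardized columns

$$\sqrt{1-\kappa^2\|c_k\|^2}\;e\pm\kappa c_k,\qquad k\le q.$$

Let $r_Z$ be the residual from minimizing $\|\epsilon-Z\gamma\|^2+2\kappa\|\gamma\|_1$. As in Section 2.1, its component in $V$ is the projection of $\epsilon$ onto

$$\left\{v\in V:\ \kappa^{-1}\sqrt{1-\kappa^2\|c_k\|^2}\,|e^Tv|+|c_k^Tv|\le1\text{ for }k\le q\right\}.$$

These sets contain $C_q$, and their cluster points as $\kappa\to0$ lie in $C_q$. So $u^Tr_Z\to u^TP_{C_q}(\epsilon)$.

Fix $\theta_0>0$ with $\Pr(\theta_0+f^T\epsilon>1)>1-\zeta$. By (10) and Fatou's lemma, one can choose $q$, and then $\kappa<1$, so that

$$\kappa(\theta_0+1)<\eta^2/16,\qquad \Pr(|u^Tr_Z|>t)>\Pr(\mathcal E)-\zeta. \tag{11}$$

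**Step 3: uniqueness.** LASSO solutions satisfy $\|\gamma\|_1\le\|\epsilon\|^2/(2\kappa)$, and the residual is unique. By compactness, $r_Z$ is therefore continuous in $Z$. By Fatou's lemma, (11) survives small perturbations of $Z$.

Let $N=\dim V$. Perturb the columns one at a time on the unit sphere of $V$, so that each avoids the affine hull of every set of at most $N$ signed earlier columns. This is possible because these finitely many hulls meet the sphere in nowhere dense sets. Any $N+1$ or fewer signed columns with distinct indices are then affinely independent.

The signed columns $z$ with $z^Tr_Z=\kappa$ lie in a hyperplane of $V$ that misses the origin. So there are at most $N$ of them, and they are linearly independent. All solutions are supported on these columns and have the same fit. Hence the solution $\hat\gamma$ is unique, as in Tibshirani (2013).

**Step 4: adding the pair.** A random variable has at most countably many atoms. So there is a $\theta\in[\theta_0,\theta_0+1]$ for which, almost surely, $\nu=(\theta+f^T\epsilon-\kappa)/2$ differs from every $|\hat\gamma_k|$. For small $d>0$, set

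$$x_1,x_2=\sqrt{1-d^2/4}\;f\pm(d/2)u,\quad X=(x_1,x_2,Z),\quad\mu=\theta f,\quad\lambda_1=2\kappa,\quad\lambda_2=2td.$$

Then $d=\sqrt{2(1-\rho)}$. Also $\mu=X\beta^*$, with $\beta_1^*=\beta_2^*=\theta/\sqrt{4-d^2}$ and all other entries zero. As $d\to0$, $B^2\le J(\beta^*)\to\kappa\theta<\eta^2/16$. So (6) holds for small $d$.

With probability at least $\Pr(\mathcal E)-2\zeta$,

$$|u^Tr_Z|>t,\qquad\nu>0,\qquad\nu\ne|\hat\gamma_k|\text{ for all }k. \tag{12}$$

Fix such an $\epsilon$. Suppose that along some sequence $d\to0$ there are solutions with $\hat\beta_1=\hat\beta_2$. They are bounded, and the criteria converge uniformly on bounded sets to

$$\|y-(\beta_1+\beta_2)f-Z\gamma\|^2+2\kappa(|\beta_1|+|\beta_2|+\|\gamma\|_1).$$

Because $Z^Tf=0$, this problem separates, and its only minimizer with $\beta_1=\beta_2$ is $(\nu,\nu,\hat\gamma)$. The solutions converge to that point, so $u^Tr\to u^Tr_Z$.

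By (12), the common value of $\hat\beta_1$ and $\hat\beta_2$ is eventually positive and distinct from all other magnitudes. Replacing the pair by $(\hat\beta_1+\xi,\hat\beta_2-\xi)$ then raises $J$ by $\lambda_2|\xi|/2$ for small $\xi$. The subgradient inequality gives

$$d\,|u^Tr|=|g_1-g_2|\le\lambda_2/2=td,$$

which contradicts (12) in the limit.

On the event (12), the pair is therefore split for all small $d$. Fatou's lemma gives $\pi_n(s)\ge\Pr(\mathcal E)-2\zeta$. ∎

## Appendix C

*Proof of Theorem 3.*

Fix $\delta'\in(\delta,1)$, and choose $\eta$ with $14\omega/\eta^2<\delta'-\delta$. Since $\pi_n$ is nonincreasing, Theorem 2 gives

$$\alpha_n(s)\le\delta\ \Rightarrow\ T_n\le s,\qquad\qquad\alpha_n(s)\ge\delta'\ \Rightarrow\ T_n\ge s/2-2\eta. \tag{13}$$

For a nonempty set $A$, the function $\{\operatorname{dist}(z,-A)-\operatorname{dist}(z,A)\}/2$ belongs to $\mathcal H$. Its absolute value is at least $\operatorname{dist}(A,-A)/2$ on $A\cup(-A)$. Hence

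$$\Pr\{\epsilon\in A\cup(-A)\}\ge\delta'\ \Rightarrow\ T_n\ge\operatorname{dist}(A,-A)/4-2\eta. \tag{14}$$

**Part (a).** By (4), $\pi_n(s)\le2\bar\Phi(s/\sigma)$. The equality case with $\mu=0$ and $t=s$ attains this bound.

**Part (d).** The upper bound follows from $\alpha_n(s)\le n\sigma^2/s^2$. Bounded Lipschitz functions distinguish the laws of $\epsilon_1$ and $-\epsilon_1$. Taking the odd part of such a function and rescaling gives a bounded odd 1-Lipschitz $\phi$ with $E\phi(\epsilon_1)=c>0$. Then $h(z)=n^{-1/2}\sum_k\phi(z_k)$ belongs to $\mathcal H$. By the law of large numbers, $\alpha_n(c\sqrt n/2)\to1$, and (13) applies.

**Part (c).** The upper bound follows from (9). If the support $\Sigma$ is not an interval, then by symmetry it has a gap $(a,b)$ with $a,b\in\Sigma$ and $b>0$. Let $\psi(x)=\operatorname{sign}(x)1\{|x|\ge b\}$. Then $\psi(\epsilon_1)$ has mean zero and positive variance. Points of $\Sigma$ with different values of $\psi$ are at least $b-a$ apart, so

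$$|\psi(x)-\psi(x')|\le2(x-x')^2/(b-a)^2,\qquad x,x'\in\Sigma.$$

Let $A=\{z\in\Sigma^n:\sum_k\psi(z_k)\ge c\sqrt n\}$. Summing the last inequality over coordinates gives $\operatorname{dist}(A,-A)\ge(b-a)\sqrt c\,n^{1/4}$. By the central limit theorem, (14) applies for a small fixed $c>0$ and all large $n$.

**Part (b).** Suppose that the law is symmetric and satisfies a Poincaré inequality. For $h\in\mathcal H$ with bounded second derivatives, $Eh(\epsilon)=0$. The Efron–Stein inequality, followed by the Poincaré inequality in each coordinate, gives $Eh^2\le C_PE\|\nabla h\|^2\le C_P$. Gaussian smoothing extends this to all of $\mathcal H$. So $\alpha_n(s)\le C_P/s^2$, and $T_n$ is bounded.

By (d), it remains to treat a symmetric law with no Poincaré inequality. The use of the central limit theorem here follows an idea of Gozlan et al. (2015). Given $L>0$, take $\phi_0$ with a bounded Lipschitz derivative, $\phi_0(0)=0$, and $\operatorname{Var}\phi_0>L^2E\phi_0'^2$. The odd functions $\phi_\pm(x)=\operatorname{sign}(x)\phi_0(\pm|x|)$ also have bounded Lipschitz derivatives. By symmetry,

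$$E\phi_+^2+E\phi_-^2=2E\phi_0^2,\qquad E\phi_+'^2+E\phi_-'^2=2E\phi_0'^2.$$

After rescaling, one of them, say $\phi$, has $E\phi^2=1$ and $E\phi'^2<L^{-2}$.

Choose $c>0$ with $2\bar\Phi(c)>\delta'$. Put $\Psi(z)=n^{-1/2}\sum_k\phi(z_k)$ and

$$A=\{z:\Psi(z)\ge c,\ \|\nabla\Psi(z)\|\le1/L\}.$$

By the central limit theorem and the law of large numbers, $\Pr\{\epsilon\in A\cup(-A)\}\to2\bar\Phi(c)$. Let $M$ be the Lipschitz constant of $\phi'$. For $z\in A$ and $z'\in-A$, Taylor's formula gives

$$2c\le\Psi(z)-\Psi(z')\le\frac{\|z-z'\|}{L}+\frac{M\|z-z'\|^2}{2\sqrt n}.$$

Thus $\operatorname{dist}(A,-A)\ge cL$ for large $n$, and (14) gives $\liminf T_n\ge cL/4-2\eta$. Neither $c$ nor $\eta$ depends on $L$, so $T_n\to\infty$. ∎

## Appendix D

*Proof of Theorem 4.*

Write $\Delta=\lambda_2/2$, $c=\sqrt{1-\rho^2}$, $\tau=\tau_p(\rho)$ and $W_k=w_1+\dots+w_k$.

**Sufficiency.** Suppose that $|\hat\beta_i|>|\hat\beta_j|$, and put $R=\|r\|$. Comparing the criterion with its value at zero shows that $R<\|y\|$. Let $I=\{l:|\hat\beta_l|\ge|\hat\beta_i|\}$, of size $k\le p-1$.

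Shrinking all magnitudes in $I$ by a small $\xi>0$ lowers $J$ by $\xi W_k$. Shrinking only $|\hat\beta_i|$ lowers it by $\xi w_k$. Moving $\hat\beta_j$ by $\pm\xi$ raises it by at most $\xi w_{k+1}$. The subgradient inequality therefore gives

$$\sum_{l\in I}|g_l|\ge W_k,\qquad|g_i|\ge w_k,\qquad|g_j|\le w_{k+1}.$$

Every $|g_l|$ is at most $R$. Since $\|x_i-\rho x_j\|=c$, also $|g_i|\le w_{k+1}+Rc$. In particular, $Rc\ge\Delta$.

If $k=p-1$, these inequalities give

$$(p-2+c)R\ge W_{p-1}-w_p\ge\Delta p(p-1)/2.$$

If $k\le p-2$, then $R\ge W_k/k\ge\Delta(p+1)/2$, and again

$$(p-2+c)R\ge\Delta\{(p-2)(p+1)/2+1\}=\Delta p(p-1)/2.$$

Hence $\Delta\le R\tau<\|y\|\tau$, contrary to the hypothesis.

**Necessity.** Take $(i,j)=(1,p)$ and $R_0=\Delta/\tau$, and fix $R\in(R_0,Y)$. Define $g^0$ by $g_1^0=R_0c$ and $g_p^0=0$, with the middle entries equal to one another and total sum $\Delta p(p-1)/2$. For $p=2$ this is simply $g^0=(\Delta,0)^T$.

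The definition of $\tau$ shows that the middle entries are at most $R_0$ and that $\tau\le c\le(p-1)\tau$. Thus $\Delta\le g_1^0\le(p-1)\Delta$. Consider the rearrangements of $\Delta(p-1,\dots,1,0)$ that leave $0$ last. Average those that begin with $\Delta$, and separately those that begin with $(p-1)\Delta$. The vector $g^0$ lies on the segment between these two averages.

It follows that $g=g^0+w_p\mathbf 1$ is a convex combination of rearrangements of $w$ that leave $w_p$ last. It therefore satisfies (3) at $\hat\beta=\theta(1,\dots,1,0)^T$ for every $\theta>0$.

Choose centered unit vectors $x_1,x_p$ with correlation $\rho$. The vector in their span whose inner products with them are $g_1$ and $g_p$ has length tending to $R_0$ as $\lambda_1\to0$. For small $\lambda_1$, this length and the middle entries of $g$ are all below $R$. Since $n\ge4$, a centered component orthogonal to $x_1$ and $x_p$ can be added to obtain a vector $r$ of length $R$. Choose the remaining centered unit columns so that $x_l^Tr=g_l$.

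Then $X^Tr=g$, so $\hat\beta$ solves (2) for $y=r+X\hat\beta$. Because $r^TX\hat\beta=\theta W_{p-1}>0$, the norm of $y$ increases continuously from $R$ to infinity with $\theta$. Some $\theta>0$ gives $\|y\|=Y$. ∎

## References

Bellec, P. C. and Tsybakov, A. B. (2016). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.

Bogdan, M., Dupuis, X., Graczyk, P., Kołodziejek, B., Skalski, T., Tardivel, P., and Wilczyński, M. (2022). Pattern recovery by SLOPE. arXiv:2203.12086.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W., and Candès, E. J. (2015). SLOPE: adaptive variable selection via convex optimization. *Annals of Applied Statistics* **9**, 1103-1140.

Bondell, H. D. and Reich, B. J. (2008). Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics* **64**, 115-123.

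Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* **30**, 207-216.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Figueiredo, M. A. T. and Nowak, R. D. (2014). Sparse estimation with strongly correlated variables using ordered weighted $\ell_1$ regularization. arXiv:1409.4005.

Figueiredo, M. A. T. and Nowak, R. D. (2016). Ordered weighted $\ell_1$ regularized regression with strongly correlated covariates: theoretical aspects. *Proceedings of AISTATS*.

Gozlan, N., Roberto, C., and Samson, P.-M. (2015). From dimension free concentration to the Poincaré inequality. *Calculus of Variations and Partial Differential Equations* **52**, 899-925.

Kremer, P. J., Brzyski, D., Bogdan, M., and Paterlini, S. (2022). Sparse index clones via the sorted $\ell_1$-norm. *Quantitative Finance* **22**, 349-366.

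Oswal, U. and Nowak, R. (2018). Scalable sparse subspace clustering via ordered weighted $\ell_1$ regression. arXiv:1807.03746.

Panahi, A., Dubhashi, D., Johansson, F. D., and Bhattacharyya, C. (2017). Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery. *Proceedings of ICML*.

Sharma, D. B., Bondell, H. D., and Zhang, H. H. (2013). Consistent group identification and variable selection in regression with correlated predictors. *Journal of Computational and Graphical Statistics* **22**, 319-340.

Skalski, T., Graczyk, P., Kołodziejek, B., and Wilczyński, M. (2022). Pattern recovery and signal denoising by SLOPE when the design matrix is orthogonal. arXiv:2202.08573.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electronic Journal of Statistics* **7**, 1456-1490.
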